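# The Traveling Salesman Problem with Pickup and Delivery: A Short Proof of the Dimension Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), a tour must serve $n$ requests, visiting the pickup vertex of each before its delivery vertex. Dumitrescu, Ropke, Cordeau and Laporte showed that the undirected TSPPD polytope has dimension $2n^2-n-2$ when $n\ge 2$ and the pickup and delivery vertices induce a complete graph. This note gives a short, self-contained proof. After the depots are removed, one path reversal and one edge count identify all edge weights that give every feasible solution the same total. These weights form a two-dimensional space, and the theorem follows.

**Keywords.** Traveling salesman problem, pickup and delivery, polytope, dimension, Hamiltonian path.

## 1 Introduction

The aim of this note is to give a short proof of the dimension formula for the polytope of the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD). The problem is posed on an undirected graph $G=(V,E)$ with edge costs $c_{ij}$. The vertices are a start depot $0$, the pickups $P=\{1,\dots,n\}$, the deliveries $D=\{n+1,\dots,2n\}$, and an end depot $2n+1$. A *feasible path* is an ordering $(v_1,\dots,v_{2n})$ of $P\cup D$ in which $i$ precedes $n+i$ for every $i\in P$. The corresponding *feasible tour* is $(0,v_1,\dots,v_{2n},2n+1)$, closed by the edge $(0,2n+1)$. One seeks a cheapest feasible tour. Throughout, $n\ge2$ and $P\cup D$ induces a complete graph.

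The convex hull of the feasible tours was studied by Ruland [1994] and by Ruland and Rodin [1997]. Ruland bounded its dimension above by $2n^2-n-2$, using the rank of the equations in his formulation. Dumitrescu et al. [2008, Theorem 3.5] proved that equality holds; see also the companion report of Dumitrescu [2008]. For the lower bound they introduce a special order on the edges and build a triangular matrix from eight families of vectors, which requires eleven identities between differences of tours. We are not aware of an earlier proof by another method. The dimension of the related directed polytope with precedence constraints was found by Balas et al. [1995]. None of these results is used here.

Our tools are classical. Deleting the depots follows Queyranne and Wang [1993], who showed that the symmetric traveling salesman polytope is isomorphic to a Hamiltonian path polytope of codimension one. Finding a dimension by identifying all valid equations is the usual indirect method of polyhedral combinatorics (Nemhauser and Wolsey [1988]; see Stephan [2006] for exchange arguments of this kind on path polytopes). Reversing an end segment of a path is the rotation of Pósa [1976].

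What this note adds is the observation that, on paths visiting all pickups first, such a reversal can change a single edge with no precedence condition to check. This leaves only three unknown coefficients in a valid equation, and counting edges gives the one relation among them. No edge order, triangular matrix or separate upper bound is needed, and $n=2$ is not a special case.

Section 2 recalls the model, Section 3 contains the whole proof, and Section 4 concludes.

## 2 Mathematical model

Edges are unordered, so $(i,j)$ and $(j,i)$ are the same edge. Let $F$ be the set of all $\binom{2n}{2}=2n^2-n$ edges with both ends in $P\cup D$. Every feasible path starts at a pickup and ends at a delivery. As in Assumption 1 of Dumitrescu et al. [2008], we therefore take

$$E=F\cup\{(0,i):i\in P\}\cup\{(j,2n+1):j\in D\}\cup\{(0,2n+1)\}.$$

Write $\delta(S)$ for the set of edges with exactly one end in $S$, $\delta(v)$ for $\delta(\{v\})$, and $x(E')$ for $\sum_{e\in E'}x_e$. The model of Ruland [1994] minimizes $\sum_{e\in E}c_ex_e$ over $x\in\{0,1\}^E$ subject to

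$$x_{0,2n+1}=1, \tag{1}$$

$$x(\delta(v))=2\qquad \forall v\in V, \tag{2}$$

$$x(\delta(S))\ge2\qquad \forall S\subset V,\ 3\le|S|\le|V|/2, \tag{3}$$

$$x(\delta(S))\ge4\qquad \forall S\in\mathscr U. \tag{4}$$

Here $\mathscr U$ consists of the sets $S$ with $3\le|S|\le|V|-2$ that, for some $i\in P$, contain $0$ and $n+i$ but neither $i$ nor $2n+1$.

For completeness, we recall why the solutions are exactly the incidence vectors of feasible tours. Constraints (1)–(3) describe the Hamiltonian cycles through $(0,2n+1)$. A feasible tour meets $0,i,n+i,2n+1$ in this cyclic order, so it crosses each cut in (4) at least four times. If instead $n+i$ precedes $i$, the vertex set of the initial segment from $0$ to $n+i$ violates (4).

## 3 Dimension of the polytope

**Definition 3.1.** *The* TSPPD polytope $\mathsf P_{TSPPD}\subset\mathbb R^E$ *is the convex hull of the incidence vectors of the feasible tours. A weight vector $w\in\mathbb R^F$ is* neutral *if all feasible paths have the same total edge weight under $w$. The linear space of neutral vectors is denoted by $W$.*

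**Proposition 3.2.** $\dim\mathsf P_{TSPPD}=|F|-\dim W$.

*Proof.* Each $v\in P\cup D$ lies on exactly one edge outside $F$, and by (2) the variable of that edge equals $2-x(\delta(v)\cap F)$. Together with (1), this expresses every coordinate outside $F$ as an affine function of the coordinates in $F$. Projecting $\mathsf P_{TSPPD}$ onto $\mathbb R^F$ therefore preserves its dimension.

The image is the convex hull of the incidence vectors of the feasible paths. Its dimension is that of the space spanned by the differences of these vectors, and $W$ is by definition the orthogonal complement of that space. $\square$

Split $F$ into three *classes*: pickup–pickup, delivery–delivery and pickup–delivery edges. All three are nonempty, since $n\ge2$.

**Proposition 3.3.** *A neutral vector $w$ is constant on each class.*

*Proof.* Fix $v\in P\cup D$. For any ordering $A$ of $P\setminus\{v\}$ and any ordering $B$ of $D\setminus\{v\}$, the path $(A,v,B)$ visits all pickups before all deliveries, so it is feasible. Given distinct $i,j\in P\setminus\{v\}$, choose $A$ to start at $i$ and end at $j$, and then reverse $A$:

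$$(i,\dots,j,\;v,\;B)\quad\longrightarrow\quad(j,\dots,i,\;v,\;B).$$

The only change in the edge set is that $(j,v)$ is replaced by $(i,v)$. Hence $w_{iv}=w_{jv}$. Reversing $B$ instead gives the same equality for distinct $i,j\in D\setminus\{v\}$.

Thus two edges of one class have equal weight if they share an end. Two disjoint edges of one class can be written as $(i,k)$ and $(j,l)$, where $i,j$ are of the same kind (pickup or delivery) and so are $k,l$. Then $w_{ik}=w_{jk}=w_{jl}$. $\square$

**Theorem 3.4** (Dumitrescu et al. [2008]). *For every $n\ge2$, $\dim\mathsf P_{TSPPD}=2n^2-n-2$.*

*Proof.* By Proposition 3.3, to determine $W$ we need only consider vectors $w$ with one value $\alpha$ on the pickup–pickup edges, one value $\beta$ on the delivery–delivery edges, and one value $\gamma$ on the pickup–delivery edges.

A feasible path starts in $P$ and ends in $D$. For some $r$, it therefore consists of $r$ maximal runs of pickups alternating with $r$ maximal runs of deliveries. It has $n-r$ edges inside $P$, $n-r$ edges inside $D$, and $2r-1$ edges between $P$ and $D$. Its weight is

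$$(n-r)(\alpha+\beta)+(2r-1)\gamma\;=\;n(\alpha+\beta)-\gamma+r\,(2\gamma-\alpha-\beta). \tag{5}$$

The feasible paths $(1,2,\dots,2n)$ and $(1,n+1,2,n+2,\dots,n,2n)$ have $r=1$ and $r=n\neq1$, respectively. So $w$ is neutral if and only if $2\gamma=\alpha+\beta$. Hence $\dim W=2$, and Proposition 3.2 gives

$$\dim\mathsf P_{TSPPD}=|F|-2=2n^2-n-2.\qquad\square$$

**Remark 3.5.** The same argument yields a facet. The inequality $\sum_{1\le i<j\le n}x_{ij}\le n-1$ is valid, and it is tight exactly on the tours with $r=1$, that is, the tours of the *TSP with backhauls*. The proof of Proposition 3.3 uses only paths with $r=1$. Together with (5), it shows that a weight vector gives all these paths the same total if and only if it is constant on each of the three classes. By the argument of Proposition 3.2, the face has dimension $|F|-3$, so it is a facet.

## 4 Conclusions

We have reproved the dimension theorem for the TSPPD under its original assumptions and for all $n\ge2$. The proof also explains the formula, which is best read as $\binom{2n}{2}-2$. A tour is determined by its edges on $P\cup D$, and these satisfy exactly two independent linear equations: there are $2n-1$ of them, and as many join two pickups as join two deliveries.
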